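# Loopy message passing can overshoot the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard message passing never overestimates the percolation threshold of a lattice. Cantwell and Newman have extended it to a series of approximations, the $r$th of which takes account of loops of length up to $r+2$. We ask whether this series still approaches the threshold from below, and show, for bond percolation on the hypercubic lattice $\mathbb Z^d$, that the answer depends on the dimension. The estimates converge to the true threshold for every $d\ge2$. On the square lattice they are all strict lower bounds. For $d\ge11$, however, all but finitely many of them are too high. We also calculate the leading error for fixed $r$ as $d\to\infty$. In this limit the approximation $r=2$ is ten times more accurate than the standard method, the error changes sign at $r=4$, and every $r\ge6$ is less accurate than ignoring loops altogether.

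## I. Introduction

Message passing is one of the main tools for calculating the percolation properties of networks. Its standard form is exact only on trees, but on an infinite network the direction of its error is known. It treats overlapping routes as independent, so the threshold it predicts is a lower bound on the true threshold $p_c$ [1–3]. When it reports that there is no percolating cluster, or no epidemic, it can be believed.

Cantwell and Newman [4] improved the accuracy of the method by surrounding each node with a neighborhood made of the loops of length at most $r+2$ through it, and solving the percolation problem within each neighborhood. This produces a sequence of thresholds $p_0,p_1,p_2,\dots$, of which $p_0$ is the standard one. It is natural to picture each step as removing a little more double counting, so that $p_r$ climbs steadily toward $p_c$.

In this paper we test that picture on the lattices $\mathbb Z^d$, which have loops of every scale. We prove four results.

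1. For $d=2$, we have $p_r<p_c$ for every $r$.
2. For every $d\ge2$, we have $p_r\to p_c$ as $r\to\infty$.
3. For fixed $r$ and $d\to\infty$, the error $p_r-p_c$ is asymptotic to an explicit multiple of $d^{-3}$. The multiple is positive for $r\ge4$ and grows linearly with $r$. For large $d$ and $r$ near $d/50$, the error exceeds that of the standard method by a factor at least proportional to $d$.
4. For $d\ge11$ and all large $r$, we have $p_r\ge p_c+c/r^2$, with $c>0$ depending on $d$.

Thus in high dimensions the series starts below the threshold, passes it, and returns from the other side.

The accuracy of message passing for percolation has been examined in a number of earlier studies. The lower bound for $r=0$ is due to Karrer, Newman, and Zdeborová [1] and Hamilton and Pryadko [2]. Radicchi and Castellano [5] proposed a correction for triangles that carries no such guarantee, and Zhang [6] a different one that keeps it. The neighborhood method itself is exact when it captures all loops [4, 7], but outside that case the evidence we know of is numerical. The original paper, and that of Weis, Hébert-Dufresne, and Young [8], find errors that generally decrease as $r$ goes from 0 to 2. Closest in spirit to our work are Hack [9], who reorganizes the method around intersections of neighborhoods, and Wang and Du [10], who relate the error of an ensemble version to inconsistencies among these intersections. To our knowledge neither the sign of the error nor its limit has been determined on a lattice.

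Our proofs draw on two tools from percolation theory. In two dimensions we use the parafermionic observable [11, 12]. In high dimensions we use a recent bound of Panis and Schapira [13] on connections to the boundary of an arbitrary set. We use the Harris–FKG and BK inequalities and Russo's formula [14] throughout.

## II. Message passing

Let each edge be occupied independently with probability $p\in(0,1)$. We write $\tau_D(a,b)$ for the probability that nodes $a$ and $b$ are joined by occupied edges of the subgraph $D$. A set of nodes stands for the subgraph it induces, and we omit $D$ when it is the whole lattice.

The neighborhood $N_i$ of Ref. [4] consists of the edges at $i$ and the edges of all cycles of length at most $r+2$ through $i$. Let $\Gamma_i$ be the set of other nodes reachable from $i$ by occupied edges of $N_i$. Let $\Gamma_{j\setminus i}$ be the corresponding set for $j$ and the edges $N_j\setminus N_i$. The messages, and the estimated probability $S_i$ that $i$ is in the percolating cluster, are given by

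$$H_{i\leftarrow j}=\Bigl\langle\prod_{k\in\Gamma_{j\setminus i}}H_{j\leftarrow k}\Bigr\rangle,\qquad S_i=1-\Bigl\langle\prod_{j\in\Gamma_i}H_{i\leftarrow j}\Bigr\rangle. \tag{1}$$

These are Eqs. (6) and (3) of Ref. [4] at $z=1$. We evaluate the averages exactly and take the smallest solution in $[0,1]$, which makes $S_i$ as large as possible.

On $\mathbb Z^d$ all cycles are even, so the approximation depends on $r$ only through

$$R=\lfloor r/2\rfloor+1 .$$

For $R=1$ it is the standard one, with threshold $1/(2d-1)$. From now on we take $R\ge2$ unless we say otherwise. Write $|z|$ for the $\ell^1$ norm and $e_1,\dots,e_d$ for the unit vectors. Then $N_0$ is the subgraph induced by

$$\Lambda=\{z:|z|\le R\}\setminus\{\pm Re_1,\dots,\pm Re_d\}.$$

Indeed, a cycle of length at most $2R$ through 0 stays within distance $R$. It can reach that distance only at a node with two geodesics to 0, that is, a node off the axes. Conversely, take an edge of $\Lambda$ with outer end $y$. If $y$ is on an axis, the edge lies on a $|y|\times1$ rectangle through 0. Otherwise it lies on the cycle formed by two geodesics to $y$, one taking all the steps parallel to the edge first and the other taking them last.

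Let $m_x$ be the number of lattice edges at $x\in\Lambda$ that are not in $N_0$, and let $B=\{x\in\Lambda:m_x>0\}$. The set $B$ consists of the off-axis nodes with $|x|=R$ and the nodes $\pm(R-1)e_a$. The message $H_{i\leftarrow j}$ depends only on $x=j-i$, and equals 1 unless $x\in B$. Equation (1) is therefore the extinction equation of a branching process with types in $B$ and mean matrix

$$M_{xy}=\tau_{D_x}(0,y),\qquad D_x=N_0\setminus N_{-x},\qquad x,y\in B. \tag{2}$$

Every individual has a positive probability of having no children. Hence $S_i>0$ if and only if the leading eigenvalue $\lambda(p)$ of $M$ exceeds 1 [15]. This eigenvalue is continuous and nondecreasing in $p$, and the predicted threshold is $p_r=\inf\{p:\lambda(p)>1\}$. We will estimate it using the bounds

$$\min_x\frac{(Mv)_x}{v_x}\le\lambda\le\max_x\frac{(Mv)_x}{v_x}, \tag{3}$$

which hold for any positive vector $v$.

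Equation (1) makes two kinds of error. It treats messages as independent, which overcounts connections. But it also loses some. An edge of $N_i\cap N_j$ is unavailable both to the message $i\leftarrow j$ and to the messages $j\leftarrow k$ that feed it, so a route that leaves $N_i$ at $j$ and then turns back into this overlap is cut off. Our question is which effect wins.

## III. Message passing on hypercubic lattices

### A. The square lattice

On $\mathbb Z^2$ we have $p_c=1/2$ [14].

**Theorem 1.** *For $d=2$ and every $r$, we have $p_r<1/2$.*

The case $R=1$ is immediate. For $R\ge2$ it suffices, by Eq. (3), to show that $(Mm)_x>m_x$ for all $x\in B$ at $p=1/2$. We deduce this from an exact identity.

Let $D$ be a finite connected subgraph of $\mathbb Z^2$ whose bounded faces are unit squares. Suppose its edges at the origin are the eastward edge alone ($k=1$) or the eastward and northward edges ($k=2$). A *stub* is a lattice half-edge that starts at a node of $D$ but does not belong to $D$.

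We trace the outside of the cluster of the origin by the following *tour*. In state $(y,\theta)$ we examine the half-edge that leaves $y$ at angle $\theta$. If it belongs to an occupied edge of $D$, we move to the other end and decrease $\theta$ by $\pi/2$. Otherwise we stay at $y$ and increase $\theta$ by $\pi/2$. Angles are not reduced modulo $2\pi$. We start at the origin with $\theta=0$ and stop on reaching a stub at the origin.

For a stub $h$ at a node $y_h\ne0$, let $\theta_h$ be the angle at which it is examined when all of $D$ is occupied. We show in Appendix A that at $p=1/2$

$$\sum_h\tau_D(0,y_h)\,e^{2i\theta_h/3}=\begin{cases}1&k=1,\\ \sqrt3\,e^{i\pi/6}&k=2.\end{cases} \tag{4}$$

By symmetry there are two cases to consider.

First suppose $x_1,x_2>0$, so that $m_x=2$. Take $D=\Lambda\cap\{z_1+z_2\ge0\}$. Each of its edges has an end $z$ with $|x+z|>R$, so $D\subset D_x$. Equation (4) gives

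$$\sum_h\tau_D(0,y_h)\cos(2\theta_h/3-\pi/6)=\sqrt3 .$$

Every cosine here is at most $\sqrt3/2$. The stubs in this sum that belong to $N_0$ point west or south from the nodes $\pm(t,-t)$ with $t\ge1$. Following the tour forward from its start gives the angles $-\pi$ and $-\pi/2$ at $(t,-t)$. Following it backward from its end, where $\theta=\pi$, gives $\pi$ and $3\pi/2$ at $(-t,t)$. All these cosines are at most zero, and that of the westward stub at $(1,-1)$ is negative. The remaining stubs number $m_y$ at each node $y$. Hence

$$(Mm)_x\ge\sum_y\tau_D(0,y)\,m_y>2 .$$

Second, suppose $x=(R-1,0)$, so that $m_x=1$. Take $D$ to be $\Lambda\cap\{z_1\ge1\}$ together with the edge from 0 to $e_1$. Since $N_{-x}$ lies in $\{z_1\le0\}$, again $D\subset D_x$. Now

$$\sum_h\tau_D(0,y_h)\cos(2\theta_h/3)=1 .$$

The stubs in this sum that belong to $N_0$ point west from the nodes $(1,\pm t)$ with $t\ge1$. They have angles $\pm\pi$ and cosine $-1/2$. Hence $(Mm)_x>1$, which proves the theorem. ∎

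### B. Convergence

**Theorem 2.** *For every $d\ge2$, we have $p_r\to p_c$ as $r\to\infty$.*

For $p<p_c$ the mean cluster size is finite [14], so

$$\lambda\le\sum_{|y|\ge R-1}\tau(0,y)\to0 .$$

Thus $\liminf p_r\ge p_c$. Together with Theorem 1 this settles $d=2$.

For $d\ge3$ and $p>p_c$ we use the following consequence of the Grimmett–Marstrand theorem [14, Lemma 7.78]. There are $L\ge1$ and $\delta>0$ such that, for every $k\ge1$, any two nodes of the slab $[-k,k]^2\times[0,L]^{d-2}$ are connected within it with probability at least $\delta$.

Let $A\subset B$ be the set of nodes $y=(y_1,y_2,L,\dots,L)$ with $|y|=R$ and $y_1,y_2\ge R/3$. For large $R$ it has at least $R/4$ elements. If $x,y\in A$, the box with opposite corners 0 and $y$ lies in $D_x$, since each of its edges has an end $z$ with $|x+z|>R$.

Take $k=\lfloor R/6\rfloor$, so that $2k\le y_1,y_2\le6k$ for large $R$. We can go from 0 to $y$ in three jumps, each between two nodes of a translate of the slab that is contained in the box. The Harris–FKG inequality gives $M_{xy}\ge\delta^3$. Hence $\lambda\ge\delta^3R/4$, which exceeds 1 for large $R$. ∎

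### C. The error for large dimension

**Theorem 3.** *(i) For fixed $r$, as $d\to\infty$,*

$$p_r-p_c=\frac{a_R}{(2d)^3}+O(d^{-4}), \tag{5}$$

*where $a_1=-5/2$, $a_2=-1/4$, and $a_R=R-5/(2R)$ for $R\ge3$.*

*(ii) There is a constant $c>0$ such that $p_r-p_c\ge c/d^2$ when $d$ is large and $R=\lfloor d/100\rfloor$.*

The first few coefficients are as follows.

| $r$ | 0, 1 | 2, 3 | 4, 5 | 6, 7 | 8, 9 |
|---|---|---|---|---|---|
| $a_R$ | $-5/2$ | $-1/4$ | $13/6$ | $27/8$ | $9/2$ |

Put $s=1/(2d)$ and $\mu=(2d-1)p$. It is known that $p_c=s+s^2+\frac72s^3+O(s^4)$ [16], or equivalently

$$(2d-1)p_c=1+\tfrac52s^2+O(s^3). \tag{6}$$

This gives $a_1$. For $R\ge2$ we express $M$ in terms of a nonbacktracking random walk from the origin.

The first step of the walk is uniform among the $m_x$ edges of $D_x$ at 0. Later steps are uniform among the $2d-1$ nonbacktracking choices. We stop the walk just before its first step outside $N_0$. A given walk $\gamma$, with $n$ steps and endpoint $y$, then has probability $m_y/[m_x(2d-1)^n]$.

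Whenever 0 is connected to $y$ in $D_x$, divide a unit weight equally among the shortest occupied paths between them in $D_x$. Let $g(\gamma)\in[0,1]$ be the mean weight that $\gamma$ receives, given that its edges are occupied. Thus $g=0$ unless $\gamma$ is a self-avoiding path in $D_x$. Then $M_{xy}=\sum_\gamma p^ng(\gamma)$, summed over walks ending at $y$, and so

$$F_x:=\frac{(Mm)_x}{m_x}=\langle\mu^ng\rangle,\qquad\frac{(M^2m)_x}{m_x}=\langle\mu^ngF_y\rangle, \tag{7}$$

where the averages are over the walk.

*Proof of (i).* Set $\mu=1+\kappa s^2$ with $\kappa$ bounded. Call a step *special* if it decreases $|z|$ or $|x+z|$, where $z$ is the position of the walk. Given the past, a step is special with probability at most $3R/(2d-1)$. The $J$th special step of $\gamma$, if there is one, occurs among the first $R+2J$ steps. Hence, with $C$ depending only on $R$, the number $j$ of special steps satisfies

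$$n\le R+2j,\qquad P(j\ge J)\le C(Cs)^J .$$

Walks with $j\ge3$ therefore contribute $O(s^3)$ to $F_x$. We discard them, and the remaining walks have bounded length.

Call a node of $B$ *generic* if it has $R$ nonzero coordinates. For any $x$, with probability $1-O(s)$ the walk takes exactly $R$ steps along distinct axes and ends at a generic node.

We now calculate $\langle1-g\rangle$ for generic $x$, up to $O(s^3)$. There are four contributions.

*(a) The walk uses an edge of $N_{-x}$.* The first step raises $|x+z|$ to $R+1$, and every edge of $N_{-x}$ has an end where $|x+z|\le R-1$. As $j\le2$, the second and third steps must both lower $|x+z|$. With probability $1-O(s)$ the first step is along an axis on which $x$ vanishes. There are then $R$ choices for the second step and $R$ for the third, and in each case the third edge is in $N_{-x}$.

For $R\ge3$ that edge is also in $N_0$. For $R=2$ it is in $N_0$ only if the third step undoes the first. The contribution is therefore $\beta_Rs^2$, where $\beta_2=2$ and $\beta_R=R^2$ for $R\ge3$.

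*(b) The walk intersects itself.* With at most two steps toward 0, the cycle must be a square with steps $a,b,-a,-b$. Its last two steps are prescribed, which costs a factor $s^2$, so to leading order no earlier step is special. The square can then start at any distance $0,\dots,R-2$ from the origin. The contribution is $(R-1)s^2$. A walk in both (a) and (b) would have $j\ge3$.

For all other walks, weight can be lost only to an occupied bypass, meaning a path of bounded length that joins two distinct nodes of $\gamma$ using none of its edges. The number of paths of length $l$ between two given distinct nodes is $O(d^{\lfloor(l-1)/2\rfloor})$, because any axis on which the nodes agree is used at least twice or not at all. Bypasses of length at least two thus have total probability $O(s^2)$.

*(c) The walk is a path in $D_x$ with a step toward 0.* This has probability $O(s)$. Only bypasses of length one matter, and only when $j=1$. Such a bypass closes three consecutive steps $a,b,-a$. The case in which $a$ is the special step has probability $O(s^2)$ and can be ignored. Otherwise the pattern starts at a distance $0,\dots,R-2$, each with probability $s+O(s^2)$, and the bypass lies in $D_x$. If the bypass is occupied, $\gamma$ receives no weight. The contribution is $(R-1)s^2$.

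*(d) The walk is a geodesic in $D_x$.* Its competitors are other geodesics. Those obtained by exchanging two consecutive steps need two more occupied edges, and the rest need at least three. With probability $1-O(s)$ there are $R-1$ exchanges, all in $D_x$. Each one, when occupied, takes half the weight. The contribution is $\frac12(R-1)s^2$.

Adding these, and using $\langle(\mu^n-1)g\rangle=R\kappa s^2+O(s^3)$, we find for generic $x$ that

$$F_x=1+\bigl[R\kappa-\beta_R-\tfrac52(R-1)\bigr]s^2+O(s^3). \tag{8}$$

For any other $x$ the same four contributions are $O(s^2)$, so $F_x=1+O(s^2)$. (If $x$ is on an axis, $|x+z|$ reaches $R+1$ at the second step, so (a) still needs two special steps.)

Now apply Eq. (3) with $v=Mm$. By Eq. (7), each ratio $(Mv)_x/v_x$ is a weighted average of the $F_y$ in which nongeneric $y$ have weight $O(s)$. Hence $\lambda$ is itself given by the right-hand side of Eq. (8). It crosses 1 at

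$$\kappa=\frac52+\frac{\beta_R-5/2}{R}+O(s),$$

and comparison with Eq. (6) gives Eq. (5). ∎

The two errors described in Section II appear separately in the last formula. The overcounting gives the term $-5/(2R)$, which shrinks as the neighborhoods grow. The lost routes give $\beta_R/R$, which increases.

*Proof of (ii).* Now let $j$ count the steps of $\gamma$ along an axis on which the current position is nonzero. Given the past, each step has probability at most $1/50$ of being of this kind. As before $n\le R+2j$ and $P(j\ge J)\le2^{R+2J}50^{-J}$. Hence $\langle e^{n/R}\rangle\le C$ for an absolute constant $C$. For $\mu=1+\eta/R$ with $0<\eta<1$, convexity gives $\langle\mu^n\rangle\le1+C\eta$.

We also have $\langle j\rangle\le(\langle n\rangle+1)/50$, so $\langle j\rangle\le(R+1)/48$. The endpoint $y$ has at least $R-1-j$ nonzero coordinates. By Markov's inequality, it has at least $R/2$ of them with probability at least $1/2$.

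For such a $y$, consider the walk that defines $F_y$. It is lost at its third step, as in (a), with probability at least $[(R/2-1)/(2d)]^2$. This exceeds an absolute constant $c_0>0$, so $F_y\le1+C\eta-c_0$. Equation (7) then gives

$$\lambda^2\le\max_x\frac{(M^2m)_x}{m_x}\le(1+C\eta)^2-c_0/2 ,$$

which is less than 1 for a small fixed $\eta$. Thus $(2d-1)p_r\ge1+\eta/R$, and Eq. (6) completes the proof. ∎

### D. Large neighborhoods in fixed dimension

We now reverse the order of the limits.

**Theorem 4.** *For each $d\ge11$, we have $\lambda(p_c)\to0$ as $r\to\infty$. Moreover there is $c>0$ such that $p_r\ge p_c+c/r^2$ for all large $r$.*

Write $\|z\|$ for the maximum norm and $Q_\rho=\{z:\|z\|\le\rho\}$. Let $\partial A$ be the set of nodes of $A$ with a neighbor outside $A$, so that $B=\partial\Lambda$. Positive constants $c,C$ depend only on $d$, constants $c_\delta$ also depend on $\delta$, and all may change from line to line.

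We need two facts, valid at $p=p_c$ for $d\ge11$:

$$c(1+\|z\|)^{2-d}\le\tau(0,z)\le C(1+\|z\|)^{2-d}, \tag{9}$$

$$\sum_{y\in\partial A}\tau_A(a,y)\le C\qquad\text{for every }A\subset\mathbb Z^d\text{ and }a\in A. \tag{10}$$

The first is due to Hara and to Fitzner and van der Hofstad [17]. The second, in which $A$ may be infinite, is Theorem 1.4 of Panis and Schapira [13] together with their Eq. (1.9). In Appendix B we deduce from these facts that connections to the surface of a box can be extended beyond it.

**Lemma.** *Let $d\ge11$, $p=p_c$, and $\delta>0$. Let $\ell$ be an integer that is large in terms of $d$ and $\delta$, let $\rho=\ell^2$, and let $K'\subset Q_\ell\setminus\{0\}$. If*

$$\sum_{z\in\partial Q_\rho}\tau_{Q_\rho\setminus K'}(0,z)\ge\delta,$$

*then $\tau_{\mathbb Z^d\setminus K'}(0,u)\ge c_\delta\rho^{2-d}$ whenever $3\rho\le\|u\|\le5d\rho$.*

Our plan is to show that a route which avoids the deleted neighborhood for a long distance could instead have hit it at any of many scales. Equation (10) limits the total weight of such hits.

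*Proof of Theorem 4.* Set $p=p_c$, and suppose that $\sum_yM_{xy}\ge\delta$ for some $x\in B$. We show that $R$ is then bounded in terms of $d$ and $\delta$.

Let $K=\{z:|x+z|\le R-2\}$. The origin is not in $K$. All edges at nodes of $K$ belong to $N_{-x}$, so paths from 0 in $D_x$ avoid $K$. For $b\in\partial(K^c)$ put $\nu(b)=\tau_{K^c}(0,b)$. By Eq. (10),

$$\sum_b\nu(b)\le C. \tag{11}$$

Take a large $\ell$ such that $\rho=\ell^2$ satisfies $4d\rho\le R-1$, and put $K'=K\cap Q_\ell$. The set $B$ lies outside $Q_\rho$. Splitting a path at its first visit to $\partial Q_\rho$ and using the BK inequality, we get

$$\delta\le\sum_{z\in\partial Q_\rho}\tau_{Q_\rho\setminus K'}(0,z)\sum_{y\in B}\tau_\Lambda(z,y).$$

The inner sum is at most $C$ by Eq. (10), so the lemma applies with $\delta/C$ in place of $\delta$.

Let $U$ be the set of nodes within $\ell^1$ distance $\rho$ of the point $-4d\rho\,x/|x|$. It has between $c\rho^d$ and $C\rho^d$ elements. Each $u\in U$ satisfies $3\rho\le\|u\|\le5d\rho$ and $|x+u|\le|x|-4d\rho+\rho$, so $U\subset K$.

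A path from 0 to $U$ that avoids $K'$ must first enter $K$ from a node $b$ with $\|b\|\ge\ell$. The lemma and the BK inequality therefore give

$$c_\delta\rho^2\le\sum_{u\in U}\tau_{\mathbb Z^d\setminus K'}(0,u)\le\sum_{\|b\|\ge\ell}\nu(b)\sum_{u\in U}\tau(b,u).$$

By Eq. (9), the sum of $\tau(b,u)$ over $U$ is always at most $C\rho^2$, and it is at most $C\rho^{4-d}$ when $\|b\|\ge\rho^2$. In view of Eq. (11), these distant $b$ are negligible for large $\ell$. Hence

$$\sum_{\ell\le\|b\|<\ell^4}\nu(b)\ge c_\delta .$$

If $R$ is large, we can choose many admissible values of $\ell$ for which these ranges are disjoint, contradicting Eq. (11). Thus the largest row sum $\sigma=\max_x\sum_yM_{xy}$ tends to zero at $p_c$, and so does $\lambda\le\sigma$.

It remains to increase $p$. For any finite $D$, Russo's formula and the BK inequality give

$$\frac{d}{dp}\tau_D(a,b)\le\sum_{(u,v)}\tau_D(a,u)\,\tau_D(v,b),$$

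where the sum is over the directed edges of $D$. Define

$$\chi=\max_{a\in\Lambda}\sum_{b\in\Lambda}\tau_\Lambda(a,b),\qquad\phi=\max_{a\in\Lambda}\sum_{y\in B}\tau_\Lambda(a,y).$$

The functions $\chi,\phi,\sigma$ are Lipschitz in $p$, and almost everywhere

$$\chi'\le2d\chi^2,\qquad\phi'\le2d\chi\phi,\qquad\sigma'\le2d\chi\phi .$$

At $p_c$ we have $\chi\le CR^2$ by Eq. (9) and $\phi\le C$ by Eq. (10). For small enough $c$, the first two inequalities show that these bounds at most double on the interval $[p_c,p_c+c/R^2]$. The third then shows that $\sigma$ increases by at most $1/2$ there. For large $R$ we therefore have $\lambda(p_c+c/R^2)<1$. ∎

## IV. Conclusions

We have shown that the thresholds of Cantwell and Newman converge to the correct value on every hypercubic lattice with $d\ge2$, from below when $d=2$ and eventually from above when $d\ge11$. In the second case the sequence is not monotone, and for each large $r$ there is an interval of $p$ in which the lattice percolates although the message passing equations have only the trivial solution. Our expansion also gives some support to the common choice $r=2$. Among fixed values of $r$, none is more accurate in the limit of large dimension.

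Two questions remain open. We have not proved that, in a single large dimension, every $r\ge4$ overshoots, since Theorems 3 and 4 do not cover all intermediate $r$. Nor have we determined the sign of the error for $3\le d\le10$. Heuristically, $\lambda(p_c)$ is of order $R^{d-1}$ times the critical probability of a connection between two surface points a distance $R$ apart. This suggests that the eventual sign is decided by whether that probability decays more slowly or more quickly than $R^{1-d}$.

## Appendix A: The boundary identity

Equation (4) is the vanishing of a contour sum of the parafermionic observable of Smirnov and of Riva and Cardy [11]. Its use for boundary connection probabilities follows Duminil-Copin, Sidoravicius, and Tassion [12]. We include a derivation in our notation.

The tour can be drawn as a simple curve that follows the outer face of the cluster of 0, and $\theta$ records its turning. A complete circuit of the outer face of a cluster turns through $2\pi$, and a circuit of a bounded face through $-2\pi$. Our tour omits only the $4-k$ stubs at the origin, so it ends with $\theta=k\pi/2$.

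All stubs lie in the outer face of $D$. A stub $h$ away from the origin is therefore examined exactly once if $y_h$ is connected to 0, and otherwise not at all. The turning of a simple curve between two fixed points on the boundary of a simply connected region does not depend on the curve. So $h$ is always examined at the angle $\theta_h$.

Put $\zeta=e^{i\pi/3}$ and consider the weight $e^{2i\theta/3}$. It is multiplied by $\zeta^{-1}$ when an occupied edge is examined, and by $\zeta$ at every other step. Its total change over the tour is $\zeta^k-1$.

We claim that the steps examining a given edge $e$ of $D$ contribute zero to this change on average. Pair the equally likely configurations that differ only at $e$. Their tours agree until $e$ is first examined, say at angle $\theta$ and with weight $w$.

Suppose the ends of $e$ are not otherwise connected. If $e$ is vacant, it is examined once. If it is occupied, it is examined again at angle $\theta+\pi$, after a circuit of the outer face of the cluster at its far end. The pair contributes

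$$w\bigl[(\zeta-1)+(1+\zeta^2)(\zeta^{-1}-1)\bigr]=0,$$

because $1+\zeta^2=\zeta$.

Suppose instead that the ends are otherwise connected. If $e$ is occupied, it is examined once. If it is vacant, it is examined again at angle $\theta-\pi$, after a circuit of the bounded face that it would have closed off. The bracket is then the complex conjugate of the one above, and again vanishes.

Only the stubs remain, so

$$(\zeta-1)\sum_h\tau_D(0,y_h)\,e^{2i\theta_h/3}=\zeta^k-1 ,$$

which is Eq. (4).

## Appendix B: Proof of the lemma

We use a second-moment extension argument of a kind familiar in high-dimensional percolation [18]. We also use the tree-graph bound of Aizenman and Newman [19]: three connected nodes are joined by edge-disjoint paths to a common node, and the BK inequality applies to these paths.

Write $[z]=1+\|z\|$. Equation (9) implies the standard convolution estimate

$$\sum_v\tau(a,v)\,\tau(v,b)\le C[a-b]^{4-d}. \tag{B1}$$

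Let $Q=Q_\rho$, and let $\mathcal C$ be the cluster of 0 in $Q\setminus K'$. Choose a face $T$ of $Q$, with outward unit normal $e$, such that $\sum_{z\in T}P(z\in\mathcal C)\ge\delta/(2d)$. For $w\in Q$ let $k(w)=\rho-w\cdot e$ be its depth below $T$. We first show that

$$\sum_{w:\,k(w)=k}\tau_Q(0,w)\le C(k+1). \tag{B2}$$

Split a path from 0 to $w$ at a node $v$ where $v\cdot e$ takes its largest value $t$. There are at most $k+1$ possible values of $t$. Both parts of the path lie in the half-space $A_t=\{z:z\cdot e\le t\}$, so each $t$ contributes at most

$$\sum_{v\in\partial A_t}\tau_{A_t}(0,v)\sum_{w:\,w\cdot e=\rho-k}\tau_{A_t}(v,w).$$

By translation invariance parallel to $T$, the inner sum equals a sum over $v\in\partial A_t$ with $w$ fixed. Two applications of Eq. (10) now prove (B2).

Let $L\le\rho$ be a positive integer, to be chosen below, and put $z^*=z+Le$. Let $Y$ be the number of nodes $z\in T\cap\mathcal C$ such that the straight segment from $z$ to $z^*$ is occupied and $z^*$ is connected to $u$ by a path avoiding $\mathcal C\cup Q_\ell$. If $Y\ge1$, then 0 is connected to $u$ avoiding $K'$. The value of $\mathcal C$ is determined by the edges of $Q$ that touch it. Given $\mathcal C$, the two further requirements involve only other edges, which are still independently occupied.

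*First moment.* By the BK inequality, the probability that $z^*$ is connected to $u$ avoiding a fixed set $A$ is at least

$$\tau(z^*,u)-\sum_{v\in A}\tau(z^*,v)\,\tau(v,u).$$

The first term is at least $c\rho^{2-d}$. The sum over $v\in Q_\ell$ is at most $C\ell^d\rho^{4-2d}=o(\rho^{2-d})$. For $v\in\mathcal C$ we have $\tau(v,u)\le C\rho^{2-d}$. Using the Harris–FKG inequality for the segment, we obtain for large $\ell$

$$\langle Y\rangle\ge p_c^L\rho^{2-d}\Bigl(c\delta-C\sum_{z\in T}\sum_vP(z,v\in\mathcal C)\,\tau(v,z^*)\Bigr).$$

By the tree-graph bound and Eqs. (B1), (10), and (B2), the double sum is at most

$$C\sum_{w\in Q}\tau_Q(0,w)\sum_{z\in T}\tau_Q(w,z)\,[w-z^*]^{4-d}\le C\sum_{k\ge0}(k+1)(k+L)^{4-d}\le CL^{6-d}.$$

Fixing $L$ large in terms of $\delta$ gives $\langle Y\rangle\ge c_\delta\rho^{2-d}$.

*Second moment.* For $z_1,z_2\in T$, the probability that both $z_1^*$ and $z_2^*$ are connected to $u$ is at most

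$$\sum_v\tau(z_1^*,v)\,\tau(z_2^*,v)\,\tau(v,u)\le C\rho^{2-d}[z_1-z_2]^{4-d}.$$

Here the terms with $\|v-u\|\ge\rho/2$ are bounded using (B1). The others sum to at most $C\rho^{6-2d}$, which suffices because $[z_1-z_2]\le3\rho$. Conditioning on $\mathcal C$ and using the tree-graph bound again, we get

$$\langle Y^2\rangle\le C\rho^{2-d}\sum_{w\in Q}\tau_Q(0,w)\sum_{z_1\in T}\tau_Q(w,z_1)\sum_{z_2\in T}[w-z_2]^{2-d}[z_1-z_2]^{4-d}.$$

With $k=k(w)$, the innermost sum is at most $C(k+1)^{5-d}$. To see this, note that $T$ is $(d-1)$-dimensional and that $[w-z_2]\ge k+1$. The terms with $[z_1-z_2]\le k+1$ then total at most $C(k+1)^{2-d}(k+1)^3$. Each other term is at most $[w-z_2]^{6-2d}+[z_1-z_2]^{6-2d}$, and these also total at most $C(k+1)^{5-d}$.

Equations (10) and (B2) now give

$$\langle Y^2\rangle\le C\rho^{2-d}\sum_{k\ge0}(k+1)^{6-d}\le C\rho^{2-d}.$$

Finally, $P(Y\ge1)\ge\langle Y\rangle^2/\langle Y^2\rangle\ge c_\delta\rho^{2-d}$, which proves the lemma. ∎

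## References

[1] B. Karrer, M. E. J. Newman, and L. Zdeborová, Phys. Rev. Lett. **113**, 208702 (2014).

[2] K. E. Hamilton and L. P. Pryadko, Phys. Rev. Lett. **113**, 208701 (2014).

[3] G. Timár, R. A. da Costa, S. N. Dorogovtsev, and J. F. F. Mendes, "Nonbacktracking expansion of finite graphs," arXiv:1702.05380.

[4] G. T. Cantwell and M. E. J. Newman, "Message passing on networks with loops," arXiv:1907.08252.

[5] F. Radicchi and C. Castellano, Phys. Rev. E **93**, 030302 (2016).

[6] P. Zhang, Phys. Rev. E **96**, 042303 (2017).

[7] A. Kirkley, G. T. Cantwell, and M. E. J. Newman, "Belief propagation for networks with loops," arXiv:2009.12246.

[8] E. Weis, L. Hébert-Dufresne, and J.-G. Young, "Message passing for epidemiological interventions on networks with loops," arXiv:2509.21596.

[9] P. Hack, "Percolation and matrix spectrum through NIB message passing," arXiv:2509.11730.

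[10] L.-H. Wang and Y.-M. Du, "Ensemble-level loopy message passing with generalized-edge closure for percolation," arXiv:2608.09397.

[11] S. Smirnov, Ann. of Math. **172**, 1435 (2010); V. Riva and J. Cardy, J. Stat. Mech. P12001 (2006).

[12] H. Duminil-Copin, V. Sidoravicius, and V. Tassion, "Continuity of the phase transition for planar random-cluster and Potts models with $1\le q\le4$," arXiv:1505.04159.

[13] R. Panis and B. Schapira, "On reversing the Simon–Lieb inequality in high-dimensional percolation," arXiv:2605.30299.

[14] G. Grimmett, *Percolation*, 2nd ed. (Springer, 1999).

[15] T. E. Harris, *The Theory of Branching Processes* (Springer, 1963), Chap. II.

[16] T. Hara and G. Slade, Combin. Probab. Comput. **4**, 197 (1995); R. van der Hofstad and G. Slade, Combin. Probab. Comput. **15**, 695 (2006).

[17] T. Hara, Ann. Probab. **36**, 530 (2008); R. Fitzner and R. van der Hofstad, Electron. J. Probab. **22**, no. 43 (2017).

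[18] G. Kozma and A. Nachmias, J. Amer. Math. Soc. **24**, 375 (2011); S. Chatterjee and J. Hanson, arXiv:1810.03750; T. Hutchcroft, E. Michta, and G. Slade, arXiv:2107.12971.

[19] M. Aizenman and C. M. Newman, J. Stat. Phys. **36**, 107 (1984).
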